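\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Eref}{\E_{\mathrm{ref}}}
\newcommand{\Pref}{\Pb_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Softness:\\ Computational Limits of Reward-Model-Free Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Preference Optimization (SPO) asks one autoregressive model both to generate responses and, through its likelihoods, to predict preferences. We determine what this costs when the reward is a black box, working with population losses on pairs drawn from the reference model. For responses of $H$ bits, rewards in $[0,1]$ and exponent $\alpha\le1$, coming within KL divergence $\eps$ of the softmax target takes $\Theta(e^{1/\alpha}H^2/\eps)$ reward evaluations per response in the worst case, for $\eps$ small but not exponentially small. With $o(H^2)$ evaluations, there are tasks on which every model that fits the preferences must move probability mass off the data. On these tasks SPO gains no reward asymptotically, for any fixed positive KL coefficient, and neither does any bounded in-dataset loss with that regularizer. RLHF with the exact reward and a small coefficient approaches the maximum reward over the same models, however slowly their budget grows. Assuming non-uniform $\mathsf{TC}^0\ne\mathsf{NC}^1$, the displacement of mass and the separation of SPO from RLHF also hold, at infinitely many lengths, for constant-depth models of any polynomial size, with no black-box restriction.
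\end{abstract}

\section{Introduction}

Preference alignment starts from a reference language model and a set of comparisons between responses, and seeks a model whose responses are better. Reinforcement Learning from Human Feedback (RLHF) divides the work between a reward model, which predicts the comparisons, and a language model, which generates \citep{ouyang}. Direct Preference Optimization (DPO) gives both jobs to the language model \citep{dpo}. Models trained in this way often lower the likelihood of preferred and rejected responses alike, an effect called likelihood displacement \citep{pal,razin}. They can also classify pairs well while generating poorly \citep{tang}.

\citet{spo} question whether a reward model is needed at all. Their method, SPO, minimizes
\begin{equation}\label{eq:sep}
\text{a preference loss on the data}\;+\;\text{a regularizer on the whole output distribution},
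\end{equation}
where the second term is meant to stop drift outside the data. They prove that, under the Bradley--Terry model, the preference loss is minimized by a softmax of the rewards. The theorem concerns a tabular model, with a free parameter for every response. A language model has to compute its probabilities token by token, with limited resources. This paper asks how much computation the tabular conclusion needs, and what SPO does with less.

We first count the reward evaluations that a model makes while processing one response, and leave all its other resources unlimited. For responses of $H$ bits, the worst-case cost of the softmax is of order $H^2$, and we find the dependence on softness and accuracy as well (Theorem~\ref{th:cost}). With a large enough multiple of $H^2$ evaluations, a small global regularizer approximately restores the tabular conclusion (Theorem~\ref{th:above}).

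Below this budget there are tasks on which the approach fails (Theorem~\ref{th:below}). On them, fitting the preferences forces displacement, by an amount that we determine exactly in the limit. SPO gains no reward, even when its preference loss tends to the optimum. Replacing the preference loss in \eqref{eq:sep} by any bounded loss does not help, as long as the regularizer is the KL divergence. RLHF with the exact reward, over the same models, approaches the maximum reward. These tasks satisfy the statistical assumptions of the tabular theorem: the Bradley--Terry model holds, and the data are unlimited and have full support.

Finally, we remove the black-box restriction for constant-depth models, which include log-precision transformers. Under a standard complexity assumption, no polynomial size avoids displacement or closes the gap to RLHF on an explicit task (Theorem~\ref{th:depth}).

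\section{Background}\label{sec:background}

A \emph{task} consists of a distribution over finitely many prompts $x$, a reference model $\piref$ on responses of $H$ tokens, and a reward $r(y\mid x)\in[0,1]$. We usually omit $x$. Expectations, probabilities and divergences include an average over $x$ unless we condition on it. For a prefix $s$, let $\pi(s)$ be the probability that the response begins with $s$, and put
\[
\rho(s)=\frac{\pi(s)}{\piref(s)},\qquad J(\pi)=\E_{y\sim\pi}\,r(y),\qquad K(\pi)=\KL(\pi\,\|\,\piref).
\]
A data point consists of two independent responses $y,y'\sim\piref$. The first wins with probability $\sigma(r(y)-r(y'))$, where $\sigma$ is the sigmoid \citep{bt}. We write $y_w$ and $y_l$ for the winner and the loser. Logarithms are natural unless marked otherwise.

\textbf{SPO.} For $\alpha\in(0,1]$ and $\beta>0$, consider
\begin{equation}\label{eq:spo}
L_\alpha(\pi)+\beta K(\pi),\qquad
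L_\alpha(\pi)=-\E\log\frac{\rho(y_w)^\alpha}{\rho(y_w)^\alpha+\rho(y_l)^\alpha}.
\end{equation}
We set $L_\alpha(\pi)=\infty$ if $\pi$ vanishes somewhere on the support of $\piref$. In all our hard tasks $\piref$ is uniform on its support. It then cancels from $L_\alpha$, and \eqref{eq:spo} is $\alpha$ times the basic SPO objective with KL coefficient $\beta/\alpha$. For other references, \eqref{eq:spo} is the DPO loss combined with the global regularizer of SPO. We say that $\pi\in\Pi$ \emph{solves SPO in} $\Pi$ if its objective \eqref{eq:spo} is within $\beta$ of the infimum over $\Pi$.

Among all distributions, $L_\alpha$ is minimized by the \emph{softmax model}
\[
\pi^*(y)\propto\piref(y)\,w(y),\qquad w(y)=e^{(r(y)-1)/\alpha}\in[1/C,1],\qquad C=e^{1/\alpha}.
\]
The \emph{excess loss} of a model is $\exc(\pi)=L_\alpha(\pi)-L_\alpha(\pi^*)$.

\textbf{RLHF.} We say that $\pi\in\Pi$ \emph{solves RLHF in} $\Pi$ if $J(\pi)-\beta K(\pi)$ is within $\beta$ of its supremum over $\Pi$. This uses the exact reward. Population maximum likelihood over any reward class containing $r$ recovers it on the support of $\piref$, up to an irrelevant shift for each prompt.

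\textbf{Displacement.} We measure the mass that a model keeps on typical data by
\[
\Ret_\eps(\pi)=\min\{\pi(G):\ \piref(G)\ge1-\eps\},
\]
where $G$ ranges over sets of prompt--response pairs. The softmax model retains nearly everything: $\Ret_\eps(\pi^*)\ge1-C\eps$.

\section{The Cost of the Softmax Model}\label{sec:cost}

In this section and the next, tokens are bits. A \emph{$Q$-query model} is a deterministic algorithm that reads a response one token at a time and, before each token, outputs a distribution for it. At any point it may evaluate $r(\cdot\mid x)$ on complete responses of its choice, adaptively, up to $Q$ times in total. It remembers all answers and has unlimited computation. It knows the task and has free access to $\piref(\cdot\mid x)$, but has no other access to the prompt. Let $\Pi_Q$ be the class of these models.

Determinism expresses what \eqref{eq:spo} requires: the likelihood of a given response is the product of the probabilities that the model outputs while reading it. The class covers every black-box way of building such a language model from a reward model.

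\begin{theorem}\label{th:cost}
There is an absolute constant $c>0$ such that the following hold for all $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] For every task and every integer $N\ge1$, some $\pi\in\Pi_{2NH}$ has $\KL(\pi^*\|\pi)\le CH/N$.
\item[(b)] For every $H$ divisible by $4$ and every $Q\ge1$, there is a task with a uniform reference and binary rewards on which every $\pi\in\Pi_Q$ has
\[
\KL(\pi^*\|\pi)\ \ge\ c\min\{1,\,CH^2/Q\}-CH2^{-H/4}.
\]
\end{enumerate}
Hence, for such $H$ and $CH2^{-H/4}\le\eps<c/2$, reaching divergence $\eps$ takes $\Theta(e^{1/\alpha}H^2/\eps)$ queries in the worst case.
\end{theorem}

The proof is in Appendix~\ref{app:cost}. Rejection sampling draws from $\pi^*$ with at most $C$ queries on average, so the factor $H^2$ is the price of supplying next-token probabilities. In the hard task, each token changes the expected reward by a hidden amount of order $H^{-1/2}$. Detecting one such change takes about $H$ queries. Memory does not help, because a typical response departs from any queried response within a few tokens.

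Given this budget, the global regularizer does what it was designed to do.

\begin{theorem}\label{th:above}
For $\alpha\in(0,1]$ and $\beta\in(0,1/2)$ there are constants $A_\alpha$ and $A_{\alpha,\beta}$, depending only on their subscripts, with the following property. On every task, if $Q\ge A_{\alpha,\beta}H^2$, then every $\pi$ that solves SPO in $\Pi_Q$ satisfies $\TV(\pi,\pi^*)\le A_\alpha/\log(1/\beta)$.
\end{theorem}

The proof is in Appendix~\ref{app:above}. A small preference loss alone gives no such guarantee, as the next construction shows.

\section{SPO Below the Quadratic Budget}\label{sec:below}

Suppose that rewards are binary and that a reference response ends in a \emph{tail} of $n$ independent fair bits, which the reward ignores. Call the rest of the response its \emph{head}. For $9\le k\le n$, fix a rational $b$ with $|\log b+1/\alpha|\le2^{-k}$. The \emph{leaking model} $\pi_k$ draws the head from $\piref$ and evaluates its reward. If the reward is $1$, the tail is uniform. If it is $0$, the tail has law
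\[
b\cdot\mathrm{Uniform}(\text{all tails})+(1-b)\cdot\mathrm{Uniform}(\text{tails that begin with $k$ ones}).
\]
This model makes one query, and we show in Lemma~\ref{lem:smallkl} that
\begin{equation}\label{eq:leak}
\exc(\pi_k)\le2^{-k/2},\qquad K(\pi_k)\le k\log2,\qquad J(\pi_k)=J(\piref).
\end{equation}
It predicts preferences almost optimally and generates no better than before. It lowers the likelihood of a bad response by moving mass to equally bad responses that are rare in the data, and the regularizer charges only the logarithm of their rarity. The next theorem shows that, below the quadratic budget, SPO can gain no more reward than this.

By an \emph{in-dataset loss} we mean the expectation of any function of $x,y_w,y_l$ and of the model's next-token distributions along $y_w$ and $y_l$. It is \emph{bounded} if that function takes values in $[0,1]$. Other finite ranges amount to rescaling $\beta$.

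\begin{theorem}\label{th:below}
Fix $p\in(0,1)$. Let $H\to\infty$ through multiples of $4$, and let $1\le Q=o(H^2)$. There are tasks with a uniform reference, binary rewards, a tail of $H/2$ bits and $J(\piref)\to p$, on which the following hold.
\begin{enumerate}
\item[(a)] For fixed $\alpha\in(0,1]$ and $\eps\in(0,1)$, all models $\pi\in\Pi_Q$ with $\exc(\pi)\to0$ satisfy
\[
\limsup\ \Ret_\eps(\pi)\le p+(1-p)e^{-1/\alpha}.
\]
\item[(b)] Suppose that $\beta$ is bounded away from $0$, or that $Q\le H^{2-\delta}$ and $\beta\ge\exp(-H^{\delta/5})$ for a fixed $\delta>0$. For any $\alpha=\alpha(H)\in(0,1]$, all models that solve SPO in $\Pi_Q$ satisfy $\limsup J(\pi)\le p$. The same holds when $L_\alpha$ is replaced by any bounded in-dataset loss.
\item[(c)] If $Q\to\infty$ and $\beta=o(1/H)$, all models that solve RLHF in $\Pi_Q$ satisfy $J(\pi)\to1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:below}. Part (a) concerns the models themselves, so it applies to every training method. Its bound is attained up to $\eps$ by the one-query model $\pi_{H/2}$, and it is close to zero when $p$ and $\alpha$ are small. In part (b), the SPO solutions have vanishing excess loss whenever $\beta\to0$. Parts (b) and (c) can apply together, for example with $Q=H$ and $\beta=H^{-2}$.

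\section{SPO for Constant-Depth Models}\label{sec:depth}

We now give the model full knowledge of the reward and limit its depth instead. A sequence of classes $\Pi^{(n)}$ is \emph{shallow} if each member's next-token probabilities are proportional to nonnegative integers computed from the prefix by a threshold circuit, with a common constant bound on depth and a common polynomial bound on size. Log-precision transformers of constant depth and polynomial size can be simulated by such circuits \citep{merrill}.

The \emph{word task} has one prompt, and its vocabulary is the alternating group $A_5$, with $60$ elements and identity $\iota$. The reference first writes independent uniform elements $u_1,\dots,u_n$. It then writes the running products $t_1=u_1$ and $t_i=t_{i-1}u_i$. It ends with a tail of $n$ fair bits, encoded by two fixed tokens. The reward is $1$ if $t_n=\iota$ and $0$ otherwise, so $J(\piref)=1/60$. In effect, the model proposes an answer and then checks it step by step.

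Let $\pi_\iota$ be the model that writes $\iota$ in the first $2n$ positions and then a uniform tail. The reference and $\pi_\iota$ have constant depth and polynomial size. So do the leaking models, for a suitable $b$, when $1/\alpha$ is polynomially bounded.

\begin{theorem}\label{th:depth}
Assume that non-uniform $\mathsf{TC}^0\ne\mathsf{NC}^1$. Let $\Pi^{(n)}$ be shallow classes that contain $\pi_\iota$ and the leaking models. On the word task the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $\alpha\in(0,1]$ and $\eps\in(0,1)$, all models $\pi\in\Pi^{(n)}$ with $\exc(\pi)\to0$ satisfy $\liminf\Ret_\eps(\pi)\le(1+59e^{-1/\alpha})/60$.
\item[(b)] If $\alpha=\alpha(n)\in(0,1]$ and $\beta\ge n^{-O(1)}$, all models that solve SPO in $\Pi^{(n)}$ satisfy $\liminf J(\pi)\le1/60$.
\item[(c)] If $\beta=o(1/n)$, all models that solve RLHF in $\Pi^{(n)}$ satisfy $J(\pi)\to1$.
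\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:depth}.

\section{Comparative Analysis: SPO Versus RLHF}

Table~\ref{tab:cost} lists the costs of four goals on the tasks of Theorem~\ref{th:below}. Only the last, which is the goal of SPO, has a cost that grows with the length.

\begin{table}[ht]
\centering
\caption{Reward queries per response, for fixed $p$, $\alpha$ and small accuracy parameter.}\label{tab:cost}
\begin{tabular}{ll}
\toprule
Goal & Queries\\
\midrule
Predict preferences from next-token probabilities & $1$\\
Sample from the softmax, without next-token probabilities & $O(1)$ on average\\
Earn nearly maximal reward, with no limit on the KL divergence & $O(1)$\\
Approximate the softmax by next-token probabilities & $O(H^2)$, and not $o(H^2)$\\
\bottomrule
\end{tabular}
\end{table}

The separation has two causes. First, a preference loss barely depends on responses that are rare in the data, while the regularizer depends on them fully. As a result, SPO solutions on our tasks spend only $O(1+\log(1/\beta))$ nats of KL divergence when $\beta\le1$, whereas RLHF solutions may spend of order $1/\beta$. Second, on these tasks it is easy to improve the reward by giving up diversity and hard to improve it at a small divergence. The obstacle is computational. The softmax model itself has divergence at most $1/\alpha$ and reward tending to $p/(p+(1-p)e^{-1/\alpha})$, which is close to $1$ for small $\alpha$.

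\section{Related Works}

\citet{pal} and \citet{razin} explain likelihood displacement through the similarity of paired responses, and \citet{pipano} design losses that resist it. \citet{song} use coverage to separate offline contrastive losses from methods with an on-policy KL term, and they combine the DPO loss with such a term. Our displacement bounds hold with unlimited data from the reference model and do not depend on training dynamics.

\citet{tang} observe that offline methods produce better classifiers and worse generators than online methods. \citet{swamy} argue, with experimental support, that RLHF benefits from verification being simpler than generation. \citet{shi} and \citet{gopalan} show that DPO can be worse than RLHF for particular misspecified policy classes. We build on this idea. Our classes are defined only by a computational budget, our separation persists under global regularization, and in the query model we locate the budget at which it ends.

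\citet{lin} prove, under complexity assumptions, that efficiently computable sequence weights need not have efficiently computable next-token probabilities. \citet{arnon} study the limits of sequential samplers with small state. Our weights are within a constant factor of the reference for fixed $\alpha$, so sampling is easy. The upper bound in Theorem~\ref{th:cost} applies an add-one estimator to the classical reduction from sampling to counting \citep{jvv}. The closest quantitative result is that of \citet{adar}, who simulates a distribution from prefix-conditional samples at a cost quadratic in the length, and proves a matching lower bound for estimating the probability of one element. In our setting, one query gives that probability up to normalization, and the difficulty lies in the factorization into tokens.

Theorem~\ref{th:depth} uses the theorem of \citet{barrington} and the randomization of group products due to \citet{babai} and \citet{kilian}. \citet{miles} use these tools to show that shallow circuits cannot distinguish random words by their product. Lemma~\ref{lem:word} applies that argument to likelihood ratios.

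\section{Limitations}

\textbf{Limitations of the lower bounds:} The hard tasks are worst-case constructions, and we do not show that natural tasks resemble them. Their format does not allow a model to discard an answer and start again. The quadratic bound is a black-box bound. Theorem~\ref{th:depth} is conditional and concerns infinitely many lengths. Neither separation covers arbitrarily small $\beta$.

\textbf{Limitations of the setting:} We study near-optimal solutions of population objectives with the sequence-level KL divergence. We do not analyze training dynamics or the stop-gradient weights of the general SPO algorithm. RLHF is given the exact reward, so errors in a learned reward model are outside our comparison.

\newpage
\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Proof of Theorem~\ref{th:cost}}\label{app:cost}

For the upper bound we estimate each next-token probability from sampled completions. For the lower bound we hide a sign at every prefix and bound how much a model knows about each sign when it must use it.

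\subsection{The upper bound}

Let $V(s)=\E_{\piref}[w\mid x,s]\in[1/C,1]$, so that $\pi^*(a\mid s)=\piref(a\mid s)V(sa)/V(s)$. Draw $N$ independent completions $Y_1,\dots,Y_N$ of $s$ from $\piref$, and set
\[
\hat V(s)=\frac{1+\sum_i w(Y_i)}{N},\qquad \hat\pi(a\mid s)\propto\piref(a\mid s)\,\hat V(sa).
\]
The completions are generated from random seeds that are independent of the prompt and independent across prefix lengths. For fixed seeds, $\hat\pi\in\Pi_{2NH}$.

Since $t^w\le1-w+wt$ for $t,w\in[0,1]$, averaging over the seeds gives
\[
\E\frac1{1+\sum_iw(Y_i)}=\int_0^1\big(\E\,t^{w(Y_1)}\big)^N dt\le\int_0^1(1-V(s)+V(s)t)^Ndt\le\frac1{(N+1)V(s)}.
\]
Thus $\E\log(V(s)/\hat V(s))\le0$ by Jensen's inequality. The divergence at a prefix $s$ is
\[
\KL\big(\pi^*(\cdot\mid s)\,\|\,\hat\pi(\cdot\mid s)\big)=\sum_a\pi^*(a\mid s)\log\frac{V(sa)}{\hat V(sa)}+\log\frac{\sum_a\piref(a\mid s)\hat V(sa)}{V(s)}.
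\]
Its expectation is at most $\log(1+1/(NV(s)))\le C/N$. The chain rule gives $\E\,\KL(\pi^*\|\hat\pi)\le CH/N$, and some choice of seeds does as well as the average. This proves (a).

\subsection{Hidden-sign tasks}\label{app:signs}

Let $H=2n$, write tokens as $\pm1$, and let $\piref$ be uniform. The head $u$ consists of the first $n$ tokens. For every string $s$ of length less than $n$, draw an independent fair sign $\xi_s$. Define
\[
S(s)=\sum_{j=1}^{|s|}\xi_{s_{1:j-1}}\,s_j,\qquad U=S(u)/\sqrt n .
\]
Given a function $f:\mathbb R\to(0,1)$ and the signs, draw $r(u)\sim\mathrm{Bernoulli}(f(U))$ independently for all heads. The prompt is the resulting table, and the reward of a response is that of its head. For any fixed signs, $S$ is a simple random walk along a uniform head.

Fix $\pi\in\Pi_Q$. We may assume that it never queries the same head twice. Let $\Pb_\pi$ be the joint law of the signs, the table and a response generated by $\pi$. Let $\Pref$ be the law when the model reads a uniform response instead. Then $\KL(\Pb_\pi\|\Pref)=K(\pi)$. Write $s_h$ for the prefix of length $h$ of the response, and put $\tau(s)=\pi(+\mid s)-\pi(-\mid s)$.

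For a fixed string $s$, let $T_s$ be the list of queries and answers up to the moment when the model outputs $\pi(\cdot\mid s)$. Both $\pi(s)$ and $\tau(s)$ are functions of $T_s$. Let $q_s$ be the number of queries in $T_s$ that extend $s$. With $\xi_{-s}$ denoting all signs other than $\xi_s$, define
\[
m_s=\E[\xi_s\mid T_s,\xi_{-s}],\qquad X=\sum_{h=0}^{n-1}m_{s_h}^2 .
\]
Let $\kappa$ be the supremum of the KL divergence between $\mathrm{Bernoulli}(f(v))$ and $\mathrm{Bernoulli}(f(v'))$ over $|v-v'|=2/\sqrt n$.

\begin{lemma}\label{lem:info}
$\Eref X\le\kappa Q$.
\end{lemma}

\begin{proof}
Flipping $\xi_s$ changes $U$ by $2/\sqrt n$ on heads that extend $s$, and changes nothing elsewhere. Given $\xi_{-s}$, the log-likelihood ratio $\Lambda_s$ of $T_s$ between $\xi_s=1$ and $\xi_s=-1$ is therefore a sum of $q_s$ terms, one for each query that extends $s$. Given all signs and all earlier answers, each term times $\xi_s$ has mean in $[0,\kappa]$. By Bayes' rule, $m_s=\tanh(\Lambda_s/2)$. Hence
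\[
\E m_s^2\le\tfrac12\E[m_s\Lambda_s]=\tfrac12\E[\xi_s\Lambda_s]\le\tfrac12\kappa\,\E q_s .
\]
Under $\Pref$ the response is independent of the signs and the table, so $\Eref X\le\frac\kappa2\Eref\sum_{h<n}q_{s_h}$.

Let $D_i$ be the number of $h<n$ for which the $i$th query is counted in $q_{s_h}$, with $D_i=0$ if there is no such query. A query made after $t$ tokens is counted at $h$ only if $h\ge t$ and the next $h-t$ tokens agree with it. Consequently
\begin{equation}\label{eq:life}
\sum_{h<n}q_{s_h}=\sum_{i=1}^Q D_i,\qquad \Pref(D_i>j)\le2^{-j}\quad(j=0,1,\dots).
\end{equation}
Thus $\Eref D_i\le2$, and the lemma follows.
\end{proof}

\subsection{The lower bound}

Here $n$ is even. Take
\[
f(v)=\frac{1+\gamma\sin v}{C},\qquad \gamma^2=\min\Big\{\frac14,\ \frac{Cn^2}{10^5Q}\Big\}.
\]
The divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. Since $C\ge e$, this gives $\kappa\le20\gamma^2/(Cn)$.

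Let $W(s)=CV(s)\ge1$, and let $\bar W(s)$ be its mean given the signs. For $|s|=h\le n$, the quantity $W(s)$ equals $1$ plus $C-1$ times an average of $2^{n-h}$ conditionally independent rewards. Therefore
\[
\bar W(s)=1+\Big(1-\frac1C\Big)\Big(1+\gamma\sin\frac{S(s)}{\sqrt n}\cos^{n-h}\frac1{\sqrt n}\Big)\in[1,3],\qquad \E(W(s)-\bar W(s))^2\le2C2^{h-n}.
\]
The bias of the softmax model at $s$ is $\tau^*(s)=(W(s+)-W(s-))/(W(s+)+W(s-))$. Define $\bar\tau(s)$ in the same way from $\bar W$. On $[1,\infty)^2$, this ratio has partial derivatives of size at most $1/2$. So for $h<n/2$,
\begin{equation}\label{eq:noise}
\E(\tau^*(s)-\bar\tau(s))^2\le2C2^{-n/2}.
\end{equation}

The addition formula for the sine gives $\bar\tau(s)=\xi_sd_s$, where
\[
d_s=\frac{(1-1/C)\,\gamma}{\bar W(s)}\,\cos\frac{S(s)}{\sqrt n}\,\sin\frac1{\sqrt n}\,\cos^{n-h-1}\frac1{\sqrt n}
\]
is a function of $\xi_{-s}$, and $d_s^2\le\gamma^2/n$. We have $\cos^n(n^{-1/2})\ge1/2$, $\sin^2(n^{-1/2})\ge1/(2n)$, and
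$\Eref\cos^2(S(s_h)/\sqrt n)=\frac12(1+\cos^h(2/\sqrt n))\ge\frac12$. These give $\Eref d_{s_h}^2\ge\gamma^2/(576n)$.

Conditionally on $T_s$ and $\xi_{-s}$, the value $\tau(s)$ is fixed and $\bar\tau(s)$ has variance $d_s^2(1-m_s^2)$. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:main}
\sum_{h<n/2}\Eref(\bar\tau(s_h)-\tau(s_h))^2\ge\frac{\gamma^2}{1152}-\frac{\gamma^2}{n}\,\kappa Q\ge\frac{\gamma^2}{2000}.
\end{equation}

Finally, $\pi^*(s)=2^{-|s|}W(s)/W(\emptyset)$. By Chebyshev's inequality, $W(\emptyset)\le4$ except with probability $2C2^{-n}$, and in that case $\pi^*(s)\ge2^{-|s|}/4$ for all $s$. Pinsker's inequality bounds the divergence at $s$ from below by $(\tau^*(s)-\tau(s))^2/2$. Using the chain rule and $(\tau^*-\tau)^2\le4$,
\[
\KL(\pi^*\|\pi)\ge\frac18\sum_{h<n/2}\Big(\Eref(\tau^*(s_h)-\tau(s_h))^2-8C2^{-n}\Big).
\]
Now apply $(\tau^*-\tau)^2\ge\frac12(\bar\tau-\tau)^2-(\tau^*-\bar\tau)^2$, together with \eqref{eq:noise} and \eqref{eq:main}. The right side is at least $\gamma^2/32000-Cn2^{-n/2}$, which proves (b). \qed

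\section{Proof of Theorem~\ref{th:above}}\label{app:above}

A small excess loss makes $\pi$ nearly proportional to $\pi^*$ outside a rare set. The regularizer then keeps $\pi$ from placing much mass on that set.

We use two elementary facts. Data processing for the KL divergence gives, for probability measures $P,P'$ and an event $B$ with $P'(B)\le\zeta<1$,
\begin{equation}\label{eq:com}
P(B)\le\frac{\KL(P\|P')+\log2}{\log(1/\zeta)}.
\end{equation}
Since $\log\sigma$ is $1$-Lipschitz, for any numbers $z_x$ depending only on the prompt,
\begin{equation}\label{eq:lip}
\exc(\pi)\le2\,\E_{\piref}\big|\alpha\log\rho(y)-r(y)-z_x\big|.
\end{equation}

\begin{lemma}\label{lem:fit}
Let $\exc(\pi)<\infty$ and $\eta\in(0,1]$. There is a set $B$ with $\piref(B)\le50\,\exc(\pi)/(\alpha\eta)^2$ such that, for each prompt, $\log(\pi/\pi^*)$ varies by at most $2\eta$ on the part of the support of $\piref$ outside $B$.
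\end{lemma}

\begin{proof}
Put $g=\log(\pi/\pi^*)$ and $\Delta=r(y)-r(y')\in[-1,1]$. The excess loss is the expected divergence between Bernoulli laws with means $\sigma(\Delta)$ and $\sigma(\Delta+\alpha(g(y)-g(y')))$. On $[-2,2]$ we have $\sigma'\ge1/10$. By Pinsker's inequality, the divergence is at least $(\alpha\eta)^2/50$ whenever $|g(y)-g(y')|>\eta$. For each prompt, choose the $y'$ in the support that minimizes the reference probability of this event, and let $B$ consist of the corresponding $y$.
\end{proof}

We also need the reverse divergence for the model $\hat\pi$ of Appendix~\ref{app:cost}. At a prefix $s$, let $R_a=\hat V(sa)/V(sa)\ge1/C$. Then $\hat\pi(a\mid s)\propto\pi^*(a\mid s)R_a$. Bounding the KL divergence by the $\chi^2$ divergence gives
\[
\KL\big(\hat\pi(\cdot\mid s)\,\|\,\pi^*(\cdot\mid s)\big)\le C^2\sum_a\pi^*(a\mid s)(R_a-1)^2 .
\]
Here $\E(R_a-1)^2\le2C^2/N$, and for each prompt $R_a$ is independent of $\hat\pi(s)$. By the chain rule, some choice of seeds therefore gives
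\[
\KL(\pi^*\|\hat\pi)+\KL(\hat\pi\|\pi^*)\le\eps_N,\qquad \eps_N=3C^4H/N.
\]

For this model, $K(\hat\pi)\le\log C+\eps_N$. Also,
\[
\E_{\pi^*}|\log(\pi^*/\hat\pi)|\le\KL(\pi^*\|\hat\pi)+2\TV(\pi^*,\hat\pi)\le\eps_N+\sqrt{2\eps_N}.
\]
Since $\piref\le C\pi^*$, inequality \eqref{eq:lip} gives $\exc(\hat\pi)\le2C(\eps_N+\sqrt{2\eps_N})$. If $Q/H^2$ is large enough in terms of $\alpha$ and $\beta$, we can thus choose $\hat\pi\in\Pi_Q$ with $\exc(\hat\pi)+\beta K(\hat\pi)\le\beta(\log C+1)$. Every solution $\pi$ then satisfies
\[
\exc(\pi)+\beta K(\pi)\le\beta(\log C+2).
\]

Apply Lemma~\ref{lem:fit} with $\eta=\beta^{1/4}$. Both $\piref(B)$ and $\pi^*(B)$ are $O_\alpha(\sqrt\beta)$. For $\beta$ small in terms of $\alpha$, inequality \eqref{eq:com} gives $\pi(B)=O_\alpha(1/\log(1/\beta))$. For each prompt, the laws of $\pi$ and $\pi^*$ conditioned on the complement of $B$ are within $2\eta$ in total variation. Hence
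\[
\TV(\pi,\pi^*)\le\pi(B)+\pi^*(B)+2\eta=O_\alpha(1/\log(1/\beta)).
\]
The remaining values of $\beta$ are covered by enlarging $A_\alpha$. \qed

\section{Proof of Theorem~\ref{th:below}}\label{app:below}

We first show that SPO solutions have small divergence, and that retaining mass requires raising the probability of good responses. We then show that subquadratic models cannot raise this probability at a small divergence.

For a model $\pi$ and $M\ge1$, let $E_M$ be the set of responses in the support of $\piref$ all of whose prefixes satisfy $\rho\le M$. Under $\piref$, the ratio $\rho$ is a nonnegative supermartingale starting at $1$. The maximal inequality and \eqref{eq:com} give
\begin{equation}\label{eq:ville}
\piref(E_M^c\mid x)\le\frac1M,\qquad \pi(E_M^c)\le\frac{K(\pi)+\log2}{\log M}\quad(M>1).
\end{equation}
The \emph{truncation} $\pi^M$ follows $\pi$ until $\rho$ first exceeds $M$, and follows $\piref$ afterwards. It has the same next-token distributions as $\pi$ along every response in $E_M$. If $\pi\in\Pi_Q$ and the reference is uniform on bits, then $\pi^M\in\Pi_Q$ and $\pi^M\le2M\piref$.

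\begin{lemma}\label{lem:smallkl}
Consider a task with binary rewards and a tail of $n$ bits. The leaking models satisfy \eqref{eq:leak}. Let $M=\max\{1,1/\beta\}$ and $k=9+\lceil2\log_2M\rceil$, and suppose $k\le n$. If $\pi$ solves SPO in a class containing $\pi_k$, then
\[
\exc(\pi)/\beta+K(\pi)\le2\log M+9.
\]
If the reference is uniform on bits, then $K(\pi)\le2\log M+9$ also holds for solutions in $\Pi_Q$ with any bounded in-dataset loss.
\end{lemma}

\begin{proof}
The head has the same law under $\pi_k$ and $\piref$, so their rewards agree. For $\pi_k$, the ratio $\rho$ equals $1$ when $r=1$. When $r=0$ it equals $b$, except on tails beginning with $k$ ones, where it lies in $[1,2^k]$. Thus $K(\pi_k)\le k\log2$. Inequality \eqref{eq:lip} with $z_x=-1$ gives $\exc(\pi_k)\le2(k+2)2^{-k}$, which is at most $2^{-k/2}$ for $k\ge9$.

For the stated $k$ we get $\exc(\pi_k)\le\beta$ and $K(\pi_k)\le2\log M+7$. Comparing $\pi$ with $\pi_k$ proves the displayed bound.

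For a bounded in-dataset loss, compare $\pi$ with $\pi^M$ instead. Their losses differ by at most $2/M\le2\beta$, by the first bound in \eqref{eq:ville}. Hence $K(\pi)\le\log(2M)+3$.
\end{proof}

\begin{lemma}\label{lem:ret}
Fix $\alpha$, $\eps$ and $M>\max\{1/p,1/\eps\}$. Consider a sequence of tasks with binary rewards in which $p_x=\piref(r=1\mid x)$ tends to $p$ in probability. If $\exc(\pi)\to0$, then
\[
\Ret_\eps(\pi)\le\Big(1+\frac{1-p}{C(p-1/M)}\Big)\,\pi(r=1,\ E_M)+o(1).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fit} with $\eta\to0$ so slowly that $\piref(B)\to0$. By Markov's inequality there is a sequence $\zeta\to0$ such that, with probability tending to $1$, the prompt satisfies $\piref(B\mid x)\le\zeta$ and $|p_x-p|\le\zeta$. Let $G$ be the part of $E_M\setminus B$ with such prompts. By \eqref{eq:ville}, eventually $\piref(G)\ge1-\eps$.

Fix one of these prompts. Within $G$, the value of $\rho$ at any response of reward $0$ is at most $e^{2\eta}/C$ times its value at any response of reward $1$. The reference masses of these two parts of $G$ are at most $1-p+\zeta$ and at least $p-1/M-2\zeta$, respectively. Therefore
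\[
\pi(G,\ r=0\mid x)\le\frac{e^{2\eta}(1-p+\zeta)}{C(p-1/M-2\zeta)}\,\pi(G,\ r=1\mid x).
\]
Average over the prompts and use $G\subseteq E_M$.
\end{proof}

We now define the tasks. Use the construction of Appendix~\ref{app:signs} with
\[
f(v)=\sigma(\lambda(v-v_0)),\qquad \lambda=(H^2/Q)^{1/4}\to\infty,
\]
where a standard normal variable exceeds $v_0$ with probability $p$. By the central limit theorem, $\Eref f(U)\to p$. Given the signs, $p_x$ has mean $\Eref f(U)$ and variance at most $2^{-n}$. So $p_x\to p$ in probability.

Flipping one sign changes the logit of an affected reward by $\theta=2\lambda/\sqrt n$. Since $\sigma'\le1/4$, we have $\kappa\le\theta^2/8$. Note also that $\theta^2Q=16n/\lambda^2\ge1$.

\begin{lemma}\label{lem:nogain}
On these tasks, models $\pi\in\Pi_Q$ satisfy $\limsup J(\pi)\le p$ in each of the following cases: (i) $\pi\le M'\piref$ for a constant $M'$; (ii) $(1+K(\pi))\sqrt{\log H}=o(\lambda)$.
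\end{lemma}

\begin{proof}
Write $K=K(\pi)$ and fix $\eta>0$. Let $\phi$ be $0$ below $v_0-2\eta$, $1$ above $v_0-\eta$, and linear in between. The event $\{r=1,\ U\le v_0-\eta\}$ has probability at most $e^{-\lambda\eta}$ under $\Pref$. By \eqref{eq:com},
\[
J(\pi)\le\E_\pi\phi(U)+\frac{K+1}{\lambda\eta}.
\]
The central limit theorem gives $\Eref\phi(U)\le p+\eta+o(1)$.

To compare the two expectations of $\phi(U)$, let $F_h(v)=\E\,\phi((v+Z_{n-h})/\sqrt n)$, where $Z_j$ is a sum of $j$ independent fair signs. For $z=\pm1$ we have $F_{h+1}(v+z)-F_h(v)=z\,\Gamma_h(v)$, with $|\Gamma_h|\le1/(\eta\sqrt n)$. Telescoping gives
\[
\E_\pi\phi(U)-\Eref\phi(U)=\sum_{|s|<n}\E\big[\pi(s)\,\tau(s)\,\xi_s\,\Gamma_{|s|}(S(s))\big].
\]
All factors other than $\xi_s$ are functions of $(T_s,\xi_{-s})$, so we may replace $\xi_s$ by $m_s$. Pinsker's inequality and the chain rule give $\E_\pi\sum_{h<n}\tau(s_h)^2\le2K$. By the Cauchy--Schwarz inequality,
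\begin{equation}\label{eq:gain}
J(\pi)\le p+\eta+o(1)+\frac1\eta\sqrt{\frac{2K\,\E_\pi X}{n}}+\frac{K+1}{\lambda\eta}.
\end{equation}
As $\eta$ is arbitrary, it remains to show that the last two terms vanish.

\textbf{Case (i).} Here $K\le\log M'$, and Lemma~\ref{lem:info} gives $\E_\pi X\le M'\kappa Q\le2M'n/\lambda^2$. Both terms vanish.

\textbf{Case (ii).} The model may now steer toward prefixes about which it knows more, so we need a bound on $m_s$ that holds for all prefixes it can reach. Work under $\Pb_\pi$ and condition on the signs. Each new answer is then a fresh Bernoulli variable.

Fix $i,j\le Q$ and $h<n$, and let $s$ be the prefix of length $h$ of the $i$th query. Among the queries numbered $i$ or later, take the first $j$ that extend $s$, and sum their log-likelihood terms for $\xi_s$. Missing terms count as zero. Whether a query is included is determined before its answer. Each term has conditional mean of size at most $\kappa$, and its two possible values differ by $\theta$. By the Azuma--Hoeffding inequality, the sum has size at most $\theta\sqrt{j\ell/2}+\kappa j$, except with probability $2e^{-\ell}$.

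Take $\ell=12\log n$ and a union bound over $(i,j,h)$. Apply the result with $i$ the first query extending $s_h$ and $j=q_{s_h}$; if there is no such query, then $\Lambda_{s_h}=0$. Outside an event of probability $2nQ^2e^{-\ell}$, every $s=s_h$ satisfies
\[
|\Lambda_s|\le\theta\sqrt{q_s\ell/2}+\kappa q_s .
\]
If $\kappa q_s\le1$, this gives $m_s^2\le\Lambda_s^2/4\le\theta^2\ell q_s$. If $\kappa q_s>1$, the same bound follows from $m_s^2\le1$. Since $X\le n$ and $Q\le4n^2$ for large $n$, the exceptional event contributes at most $1$ to $\E_\pi X$. By \eqref{eq:life},
\[
\E_\pi X\le1+\theta^2\ell\sum_{i=1}^Q\E_\pi D_i .
\]

The tail bound in \eqref{eq:life} gives $\Eref2^{D_i/2}\le\sum_{j\ge1}2^{-j/2}<e$. Apply the variational inequality $\E_\pi Y\le K+\log\Eref e^Y$ to $Y=D_i(\log2)/2$. This yields $\E_\pi D_i\le3(K+1)$. Hence
\[
\E_\pi X=O\big((1+K)\,n\log n/\lambda^2\big),
\]
and the last two terms of \eqref{eq:gain} are $O((1+K)\sqrt{\log n}/(\lambda\eta))=o(1)$.
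\end{proof}

We can now prove the theorem. For fixed $M$, case (i) applied to $\pi^M$ shows that all $\pi\in\Pi_Q$ satisfy
\begin{equation}\label{eq:visible}
\pi(r=1,\ E_M)\le J(\pi^M)\le p+o(1).
\end{equation}
Combining this with Lemma~\ref{lem:ret} and letting $M\to\infty$ proves (a).

For (b), the leaking models belong to $\Pi_Q$, and the condition $k\le n$ of Lemma~\ref{lem:smallkl} holds for large $H$. If $\beta$ is bounded away from $0$, that lemma gives $K(\pi)=O(1)$. Then \eqref{eq:ville} and \eqref{eq:visible} give $\limsup J(\pi)\le p+O(1/\log M)$ for every fixed $M>1$, and we let $M\to\infty$. In the other case, $K(\pi)\le2H^{\delta/5}+9$ and $\lambda\ge H^{\delta/4}$, so case (ii) of Lemma~\ref{lem:nogain} applies.

For (c), consider the model that queries a fixed list of $Q$ responses and outputs the best one with probability $1$. A list of independent uniform responses has expected reward $1-\E(1-p_x)^Q\to1$, so some fixed list does at least as well. This model has $K=H\log2$. Every RLHF solution therefore has $J(\pi)\ge1-o(1)-\beta H\log2-\beta\to1$. \qed

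\section{Proof of Theorem~\ref{th:depth}}\label{app:depth}

The likelihood of the word $u=(u_1,\dots,u_n)$ is computed before the running products are written. We show that if a truncated version of this likelihood favors words with product $\iota$, then shallow circuits can decide whether a product equals $\iota$.

We use two known results. Deciding whether a product of $n$ elements of $A_5$ equals $\iota$ is complete for non-uniform $\mathsf{NC}^1$ under constant-depth reductions \citep{barrington}. Iterated addition, iterated multiplication, comparison and division of integers are in $\mathsf{TC}^0$ \citep{hesse}.

\begin{lemma}\label{lem:word}
Assume non-uniform $\mathsf{TC}^0\ne\mathsf{NC}^1$. For every shallow sequence of models and every polynomially bounded integer $M=M(n)\ge1$, we have $\liminf\pi(r=1,\ E_M)\le1/60$.
\end{lemma}

\begin{proof}
Let $R(u)$ be the value of $\rho$ at the first prefix of $u$ where it exceeds $M$, or at $u$ itself if there is none. Then $0\le R\le60M$, and optional stopping gives $\E R(u)=1$ for uniform $u$. The next-token probabilities at all prefixes can be computed in parallel. So $R$ can be computed in $\mathsf{TC}^0$ to any fixed additive accuracy.

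For $g\in A_5$, let $a(g)$ be the mean of $R$ over the words with product $g$. These numbers average to $1$, and $\pi(r=1,\ E_M)\le a(\iota)/60$. Suppose the lemma fails. Then, for some $\delta>0$ and all large $n$, we have $a(\iota)\ge1+60\delta$. Define
\[
d(h)=\max_{g,g'\in A_5}|a(ghg')-a(gg')| .
\]
The function $d$ is invariant under conjugation and satisfies $d(hh')\le d(h)+d(h')$. Its maximum is at least $60\delta$, because some $a(g)$ is at most $1$. Since $A_5$ is simple, the conjugates of any $h\ne\iota$ generate it, and every element is a product of at most $60$ of them. Hence $d(h)\ge\delta$ for $h\ne\iota$, while $d(\iota)=0$.

Now take any word $v_1,\dots,v_n$, with unknown product $h$. For $g,g'\in A_5$, put $z_0=g^{-1}$ and $z_n=g'$, and draw $z_1,\dots,z_{n-1}$ independently and uniformly. The word $u_i=z_{i-1}^{-1}v_iz_i$ is uniform among the words with product $ghg'$. By Hoeffding's inequality, polynomially many such words, processed in parallel, estimate all the numbers $a(ghg')$ to within $\delta/3$, with failure probability below $60^{-n}$. One choice of the randomness therefore works for all $60^n$ inputs.

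Hard-wire this choice, together with the numbers $a(gg')$ to accuracy $\delta/10$. Accept if every estimate is within $\delta/2$ of the corresponding stored number. This circuit has constant depth and polynomial size, and it accepts exactly when $h=\iota$. This contradicts the assumption.
\end{proof}

Part (a) follows from Lemmas~\ref{lem:ret} and~\ref{lem:word} with $p=1/60$, by taking $M$ constant and then letting $M\to\infty$.

For (b), Lemma~\ref{lem:smallkl} gives $K(\pi)+\log2\le A\log n$ for some constant $A$ and all large $n$. Take $M=n^j$ for a fixed positive integer $j$. Lemma~\ref{lem:word} and \eqref{eq:ville} give $\liminf J(\pi)\le1/60+A/j$, and $j$ is arbitrary.

For (c), we have $J(\pi_\iota)=1$ and $K(\pi_\iota)=n\log60$. Every RLHF solution therefore satisfies $J(\pi)\ge1-\beta n\log60-\beta\to1$. \qed

\end{document}
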